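# Energy Landscapes and Complexity Lower Bounds for Bilaterally Constrained Total Variation Segmentation with Unknown Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the relaxed two-phase Mumford-Shah model with the constraints $0\le u\le1$ and the isotropic discrete total variation. For fixed phase constants the problem is convex, and Krishnan, Pham and Yip solve it with a locally superlinear method. We show that the model becomes intractable when the two constants are also unknown. The energy minimized over $u$ is a function of only two variables, yet on a small window it can approximate any function given by a bounded circuit of affine maps and squared positive parts. Three lower bounds follow. Computing the optimal energy, or the thresholded optimal segmentation, is NP-hard. Under the exponential time hypothesis, accuracy $\eta$ costs a power of $1/\eta$, so grid search is optimal up to the exponent. Even finding an approximate fixed point of alternating minimization, without raising the initial energy, is CLS-hard. These are worst-case results with exponentially small energy gaps. They hold for a fixed length weight and bounded intensities with polynomially many bits, without the auxiliary quadratic term and smoothing.

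## 1 Introduction

Two-phase segmentation approximates an image by two constants on two regions with a short interface [7, 16]. A standard approach relaxes the indicator function of one region to a function with values in $[0,1]$, and then updates this function and the constants in turn [6].

Krishnan, Pham and Yip [13] gave a primal-dual active-set method for the first of these updates and proved its local superlinear convergence. In their experiments they also update the constants after each Newton step, and they reach a relative residual of $10^{-10}$ within eight iterations. We ask how much of this behavior can be guaranteed for the full model, by their method or any other.

### 1.1 The Relaxed Segmentation Model

Let $f$ be an image with $N$ pixels. As in [13], let
$$\|u\|_{\rm TV}=\sum_{i,j}|(\nabla u)_{i,j}|,\qquad (\nabla u)_{i,j}=(u_{i+1,j}-u_{i,j},\;u_{i,j+1}-u_{i,j}),$$
where $|\cdot|$ is the Euclidean norm and the sum omits the last row and column. For $c=(c_1,c_2)$, define
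$$E(u,c)=\sum_q\big[u_q(f_q-c_1)^2+(1-u_q)(f_q-c_2)^2\big]+\beta\|u\|_{\rm TV},\qquad V(c)=\min_{0\le u\le1}E(u,c).\tag{1}$$
We call $V$ the *landscape* of $f$.

The objective in [13] omits $\sum_q(f_q-c_2)^2$, which is needed when $c$ varies. It also has a term $\frac\alpha2\|u-\frac12\|^2$ and a smoothing parameter $\epsilon$. We take $\alpha=\epsilon=0$ and discuss positive values at the end of Section 3. We fix $\beta=1$ and $-6\le f\le6$, which is equivalent to $\beta=1/144$ and $0\le f\le1$. Since $E(u,c_1,c_2)=E(1-u,c_2,c_1)$, it suffices to consider $c_1\ge c_2$.

A pair $(u,c)$ is *$\eta$-stationary* if neither a change of $u$ alone nor a change of $c$ alone lowers $E$ by more than $\eta$. Such pairs are the natural output of alternating minimization.

### 1.2 Earlier Work and the Present Results

For fixed $c$, accuracy $\eta$ is attainable in time polynomial in the input length and $\log(1/\eta)$ [11]. For unknown $c$, global methods have been built from graph cuts, parametric problems and branch and bound [8, 15, 21]. Convex liftings in the constants are proposed in [2, 5]. The hardness results known to us concern more than two labels [4], a general forward operator [1], or linear systems arising from total variation on arbitrary graphs [14]. We know of none for (1).

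In this paper, we prove that the landscape can imitate any function in a large class (Theorem 1). The consequences are as follows.

1. An image of size polynomial in $k$ can have $4^{k-1}$ separated local minima of $V$ (Corollary 1).
2. The optimal energy and the thresholded optimal segmentation are NP-hard to compute. Under the exponential time hypothesis (ETH) [12], the cost of accuracy $\eta$ is $\eta^{-\Theta(1)}$, up to a polynomial in the input length (Theorem 2 and Proposition 3).
3. Finding an $\eta$-stationary pair with energy at most $V(c^0)+\eta$, for a given start $c^0$, is hard for the class CLS of continuous local search problems (Theorem 4). Here, as elsewhere, $\eta$ is written in binary.

The complexity of the landscape comes from the relaxation. For binary $u$, the energy depends only on $\sum u_q$, on $\|u\|_{\rm TV}\in\{i+j\sqrt2:0\le i,j\le N\}$, and affinely on $\langle f,u\rangle$. The binary landscape is therefore a minimum of at most $2(N+1)^3$ convex quadratics.

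For general quadratic programs, global minimization is NP-hard with one negative eigenvalue [17]. Finding a KKT point is CLS-complete when the number of negative eigenvalues is unrestricted [10]. In (1) there are only two nonconvex directions, and nothing but the image can be chosen.

Several of our tools are adapted from other work. Lemma 1 is a variant of the folding constructions in [3, 22], and the weighted moment conditions in Proposition 1 are suggested by [20]. The encoding of linear constraints in Section 2.2 is an auxiliary step in the spirit of [14, 19]. Encoding a formula in a univariate function of high degree goes back to [18].

Section 2 constructs the images, Section 3 computes their landscapes, and Section 4 derives the lower bounds.

## 2 Main Construction

Constants in $O(\cdot)$ are absolute. A linear system *holds up to $\delta$* if each constraint is violated by at most $\delta$. We write $\langle t,t'\rangle_H=t^THt'$ and $|t|_H^2=t^THt$.

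### 2.1 Circuits and Their Linear Relaxation

In this subsection, we show that a convex quadratic plus a small multiple of a circuit has a short linear description.

A *circuit* has inputs $t_1,t_2$ and two kinds of gates. An affine gate computes $\lambda_0+\lambda_1a+\lambda_2b$ from earlier values $a,b$, with rational $|\lambda_i|\le2$. A nonlinear gate computes $a_+^2$, where $a_\pm=\max\{\pm a,0\}$. For $t\in[0,1]^2$, all values must lie in $[-1,1]$ and the output $\varphi(t)$ must lie in $[0,1]$.

Squares and products are available through $a^2=a_+^2+a_-^2$ and $ab=(\frac{a+b}2)^2-(\frac{a-b}2)^2$. Large coefficients are obtained by scaling down and then doubling repeatedly. Hence a $C^1$ piecewise quadratic function of one variable, with rational data and values in $[-1,1]$, needs only polynomially many gates.

For an integer $J\ge1$, let $\mathcal S(m_0,m_1,m_2)$ denote the linear system
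$$h_0=m_1,\qquad |h_j|\le1,\quad h_j\le m_0-2|h_{j-1}|\quad(1\le j\le J),\qquad m_2\ge\sum_{j=1}^J4^{-j}(m_0-2h_j).$$

**Lemma 1** *The system $\mathcal S(m_0,m_0a,m_0a^2)$ is solvable if $0\le m_0\le1$ and $|a|\le1$. If $m_0=O(1)$ and $\mathcal S(m_0,m_1,m_2)$ holds up to $\delta\in[4^{-J},1]$, then*
$$m_2-2am_1+a^2m_0\ge-O(\delta)\qquad\text{for all }|a|\le1.\tag{2}$$

*Proof:* Put $a_0=a$ and $a_j=1-2|a_{j-1}|$. Since $4a_{j-1}^2=1-2a_j+a_j^2$, we have
$$a^2=\sum_{j=1}^J4^{-j}(1-2a_j)+4^{-J}a_J^2.$$
Thus $h_j=m_0a_j$ proves the first claim. For the second, let $\psi_j=2a_jh_j-a_j^2m_0$. Then
$$\tfrac14(m_0-2h_j+\psi_j)=|a_{j-1}|(m_0-h_j)-a_{j-1}^2m_0\ge\psi_{j-1}-\delta.$$
Summing with weights $4^{1-j}$ gives $m_2\ge\psi_0-4^{-J}\psi_J-O(\delta)$, which implies (2). $\square$

**Proposition 1** *There is an absolute constant $K\ge4$ with the following property. Given a circuit of depth $d$ and a rational $\rho\in(0,1)$, one can construct in polynomial time a linear system $P$ in variables $x$, with $O(\log(2/\rho))$ constraints and variables per node. It contains the bounds $|x_j|\le1$, and the absolute coefficient sum of each constraint is $O(1)$. Among its variables are $\hat t=(\hat t_1,\hat t_2)$, $y_{11}$, $y_{12}=y_{21}$, $y_{22}$ and $\hat\varphi$.*

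*For every $\kappa\ge K^{d+1}$ and every symmetric $H$ with $\|H-I\|\le\frac14$, the linear form $\Lambda(x)=\sum H_{ij}y_{ij}+\hat\varphi/\kappa$ satisfies the following.*

*(a) For each $t\in[0,1]^2$, some solution has $\hat t=t$ and $\Lambda(x)=|t|_H^2+\varphi(t)/\kappa$.*

*(b) If $P$ holds up to $\delta\in[\rho,1]$ and $t$ is the projection of $\hat t$ onto $[0,1]^2$, then $|t-\hat t|=O(\delta)$ and $\Lambda(x)\ge|t|_H^2+\varphi(t)/\kappa-O(\delta)$.*

*Proof:* Choose the least $J$ with $4^{-J}\le\rho$. Each node with value $a$ receives variables $x_a,y_a$, intended to equal $a,a^2$. The intended values satisfy all constraints below by Lemma 1, which gives (a). For (b), evaluate the circuit at $t$ and put $e_a=|x_a-a|+|y_a-a^2|$.

*Products.* A variable $z$, intended to equal $ab$, is constrained by
$$\mathcal S\big(1,\tfrac12(x_a\pm x_b),\tfrac14(y_a\pm2z+y_b)\big)$$
for both signs. Applying (2) at $(a\pm b)/2$ gives
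$$2|z-ab|\le(y_a-a^2)+(y_b-b^2)+O(|x_a-a|+|x_b-b|+\delta).\tag{3}$$

*Affine gates.* The output and its square are affine in $a,b,a^2,b^2,ab$. Define its two variables by the same expressions in $x_a,x_b,y_a,y_b,z$. By (3), the new error is $O(e_a+e_b+\delta)$.

*Nonlinear gates.* Write $e=e_a+\delta$. Introduce $m_3,m_4$, intended to equal $a^3,a^4$. Let $\mathcal L$ be the linear functional on quartic polynomials that sends $1,s,\dots,s^4$ to $1,x_a,y_a,m_3,m_4$. Impose $\mathcal S(\mathcal L(\pi),\mathcal L(\pi s),\mathcal L(\pi s^2))$ for
$$\pi=\tfrac14(1-s)^2,\qquad\tfrac14(1+s)^2,\qquad\tfrac12(1-s^2).$$
By (2), the three numbers $\mathcal L(\pi(s-a)^2)$ are at least $-O(\delta)$. Their sum is $\mathcal L((s-a)^2)=O(e)$, so each is $O(e)$. The three weights span the quadratics, and
$$s^4=a^4+4a^3(s-a)+(s-a)^2(s^2+2as+3a^2).$$
Therefore $m_4=a^4+O(e)$.

Let $x',y'$ be the output variables. Introduce $r_\pm\ge\pm x_a$, intended to equal $a_\pm$, and impose
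$$\mathcal S(1,r_+,x'),\quad\mathcal S(1,r_-,y_a-x'),\quad\mathcal S(1,x',y'),\quad\mathcal S(1,y_a-x',m_4-y').$$
Applying (2) to the first two systems at $a_+$ and $a_-$ gives $x'\ge a_+^2-O(e)$ and $y_a-x'\ge a_-^2-O(e)$. Hence $x'=a_+^2+O(e)$. Applying it to the last two at $a_+^2$ and $a_-^2$ gives $y'=a_+^4+O(e)$ in the same way.

*Inputs.* Their variables are $\hat t_i,y_{ii}$, and $y_{12}$ is their product variable. Impose $0\le\hat t_i\le1$ and $\mathcal S(1,\hat t_i,y_{ii})$. Then $y_{ii}-t_i^2\ge-O(\delta)$. With $D=y_{11}+y_{22}-|t|^2$, both input errors are at most $D+O(\delta)$.

Let $\hat\varphi$ be the first variable of the output node. For a suitable $K$, induction on the depth gives $|\hat\varphi-\varphi(t)|\le K^d(D+O(\delta))$. On the other hand, (3) gives
$$\sum H_{ij}y_{ij}-|t|_H^2\ge\tfrac34D-\tfrac14D-O(\delta).$$
Since $K^d/\kappa\le\frac12$, part (b) follows. $\square$

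### 2.2 Linear Inequalities on the Pixel Grid

In this subsection, we represent a system of inequalities, each of the form
$$\sum_{j=1}^na_jX_j\le Z\quad\text{or}\quad\sum_{j=1}^na_jX_j\ge Z,\qquad a_j\ge0,\quad\sum_ja_j\le\tfrac12.\tag{4}$$

A *cell* consists of a pixel and its lower and right neighbors. It contributes one term to the TV norm. We use the following $6\times7$ tile, in which dots are background pixels.

```
. . . S . . .
. S S S S Y Y
. S . . M . Y
. S M M . . Y
. X . M Y Y Y
X X . T . . Y
```

Arrange copies in an array with $n+1$ rows and one column per inequality. Pixels of a tile with the same letter form a *wire*. The wire $Y$ continues as $X$ in the tile to the right, and $T$ continues as $S$ in the tile below. At the right end of the array, extend the $Y$ wires of the first two rows by strips of length $L$. The first strip occupies pixel row 6 of its tile, and the second occupies pixel rows 5 and 6.

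Let $W$ be the set of wire pixels, excluding the top $S$ wires. We consider images $w\ge0$ that vanish outside $W$. The *terminal values* $X_1,\dots,X_n,Z$ of $w$ are its values at position $(6,1)$ of the leftmost tiles.

In the column of a given inequality, tile $j\le n$ has the parameter
$$\lambda=\frac{a_j}{1-\sum_{l>j}a_l}\in[0,\tfrac12],$$
and the last tile has $\lambda=0$. A tile has sign $\varsigma=1$, except that the last tile of a "$\ge$" inequality has $\varsigma=-1$. The intended relations are
$$M=\tfrac12(X+S),\qquad Y=X,\qquad T=\lambda X+(1-\lambda)S,\qquad\varsigma(X-S)\ge0.\tag{5}$$

The equations in (5), with $S=0$ at the top, determine an image $U(X,Z)$ that is constant on wires and linear in the terminal values. Each of its pixels is a fixed convex combination of $0$ and the terminal values. By telescoping, the last tile of a column receives $S=\sum a_jX_j$. In every $S$ wire the terminals have total weight at most $\frac12$.

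The cells at $(4,2)$, $(2,5)$ and $(5,4)$ are the only cells of a tile that meet more than one wire. Their gradients are $(X-S,M-S)$, $(M-S,Y-S)$ and $(T-M,Y-M)$. At these cells, let $p$ be the unit vector in the direction
$$\varsigma(2,1),\qquad\varsigma(1,2),\qquad\varsigma(2\lambda-1,1),$$
respectively. Elsewhere let $p=\nabla\chi/|\nabla\chi|$, where $\chi$ is the indicator of all wires, and let $p=0$ if $\nabla\chi=0$. Define
$$G(w)=\|w\|_{\rm TV}-\langle p,\nabla w\rangle\ge0.$$

**Proposition 2** *(a) If (4) holds, $Z\ge0$, and $|X_j-2Z|\le Z/2$ for all $j$, then $U(X,Z)\ge0$ and $G(U(X,Z))=0$.*

*(b) Let $w\ge0$ vanish outside $W$, and put $R=\|w\|_\infty$. Its terminal values satisfy (4), and $w=U(X,Z)$, up to $O(|W|\sqrt{RG(w)})$.*

*Proof:* In (a), every $S$ wire has value at most $5Z/4\le X_j$. So the inequality in (5) holds in the first $n$ rows, and in the last row it is (4). Each gradient is therefore a nonnegative multiple of $p$, and $G=0$.

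For (b), note that
$$\big|v-|v|p\big|^2\le2|v|\,(|v|-p\cdot v)\qquad\text{when }|p|\in\{0,1\}.$$
Thus every gradient is within $\delta=O(\sqrt{RG(w)})$ of the ray $\mathbb R_+p$. Two pixels of one wire that share a cell then differ by $O(\delta)$, and each wire is connected through such cells. The three special cells give (5) up to $O(\delta)$. Errors add along rows and strips, and they propagate down columns by convex combination. Their total is $O(|W|\delta)$. $\square$

### 2.3 The Hard Image

The function $G$ penalizes a violated equation only quadratically. However, it is homogeneous of degree one, so it dominates all quadratic energies when the wires carry small values. We therefore operate the array at amplitude $\theta=\rho^6$, where $\rho$ is a small power of two to be chosen in Section 3.

Fix a circuit and $\kappa\ge K^{d+1}$, and let
$$B=\begin{bmatrix}20&40\\2/5&2/5\end{bmatrix}.$$

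**Step 1: the inequalities.** Write
$$(X_1,X_2)=(2Z,2Z)+\rho\xi,\qquad X_j=2Z+\rho^2x_j\quad(j\ge3).$$
The $x_j$ consist of the variables of $P$, one more variable $x_*$, and a companion $\bar x$ of each. Impose
$$x_*=Z,\qquad x+\bar x=0,\qquad\xi=B^{-1}\hat t,\qquad P\text{ with its constant terms multiplied by }x_*,\tag{6}$$
together with $X_j/3\le Z$ for all $j$.

Counting an equation as two inequalities, all these constraints have the form (4). The first one reads $X_*/(2+\rho^2)=Z$. For each other constraint in (6), multiply by $\rho^2$ and use companions to obtain $\sum b_j(X_j-2Z)\lessgtr0$ with $b\ge0$ and $\|b\|_1=O(1)$. Then divide by $2\|b\|_1$. A violation $\delta$ in (4) gives a violation $O(\delta/\rho^2)$ in (6).

**Step 2: the geometry.** Let $N_0$ be the number of pixels in the tile array, and take $L=C_1N_0$. Use a square image of even side with $C_2|W|^4\le N\le4C_2|W|^4$. Here $C_1$ and $C_2$ are sufficiently large absolute integers. Put the array and strips well inside the upper half.

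Let $q_0$ be the terminal pixel of $Z$, and let $q_1$ be one step below and one step to the left of it. Let $q_2$ be a pixel well inside the upper half and far from the wires and from $q_1$. Let $\Omega_1$ consist of $q_1$, $q_2$ and all but two pixels of the lower half. Its indicator is $u^0$, and $|\Omega_1|=N/2$.

**Step 3: the coupling to the constants.** On $W$, put
$$f^0=\tfrac1{20}(\nabla^Tp-\mathbf 1_{q_0}),\qquad\ell(w)=\sum_{q\in W}w_q\,(20,\,4f^0_q).$$
Define $\ell_0,\ell_j\in\mathbb R^2$ and a matrix $A$ by
$$\ell(U(X,Z))=Z\ell_0+\rho AB\xi+\rho^2\sum_{j\ge3}x_j\ell_j.\tag{7}$$
The vectors $\ell_0,\ell_j$ are $O(|W|)$. Away from the ends of the strips, $f^0=1/10$ on the thin strip and $f^0=1/20$ on the thick one. Their contributions per unit length are the columns of $B$, so $A=LI+O(N_0)$. Put
$$Q=NI-\tfrac12\ell_0\ell_0^T,\qquad H=\frac N{L^2}A^TQ^{-1}A,\qquad\omega=\frac{L^2}{4N},\qquad\nu_0=-\frac{\ell_0}{2N}.$$
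For large $C_1,C_2$ we have $\|H-I\|\le\frac14$, $Q\succeq\frac N2I$, $\omega\le\frac14$ and $N|\nu_0|^2\le\frac14$. We use this $H$ in $\Lambda$. There is no circularity, because $P$ does not depend on $H$.

**Step 4: the intensities.** Define $g\in\mathbb R^W$ by
$$\langle g,w\rangle=\theta\big(-Z-\nu_0\cdot\ell(w)+\omega\rho^2\Lambda(x)\big),\tag{8}$$
where $Z$ and $x$ are read from the terminals of $w$. Since $\rho^2x_j=X_j-2Z$, we have $\|g\|_1=O(\theta)$.

Set $f=f^0-g/20$ on $W$, so that $|f|\le\frac14$ there. Set $f=5$ on $\Omega_1$. Give the remaining pixels the common value for which the mean of $f$ outside $\Omega_1$ is $-5$. This value lies in $[-5.5,-5]$.

**Step 5: the window.** Parametrize the constants by $\Delta=(a,b)$, and then by $\tau\in\mathbb R^2$:
$$c=(5+a-b,\,-5+a+b),\qquad\Delta=\theta(\nu_0+\nu),\qquad\nu=-\tfrac\rho2Q^{-1}A\tau.$$
This defines an invertible affine map $c(\tau)$. Finally, let
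$$E^0=E(u^0,(5,-5)),\qquad E_*=E^0+\theta^2\big(N|\nu_0|^2-\tfrac12\big),\qquad\sigma=\theta^2\rho^2\omega.$$
Note that $E_*+\sigma\le E^0$.

## 3 Landscape Analysis

In this section, we show that the landscape approximates the Moreau envelope
$$\Phi(\tau)=\min_{t\in[0,1]^2}\big\{|t-\tau|_H^2+\varphi(t)/\kappa\big\}.\tag{9}$$
We write $O^*(\cdot)$ for bounds that also hide a fixed polynomial in $N$. The next three lemmas establish that, at low energy:

1. only the wire pixels move;
2. they move by $O^*(\theta)$;
3. the energy has an explicit expansion.

**Lemma 2** *Let $c_1\ge c_2$. If $|\Delta|>1$, then $V(c)>E^0+1$. If $|\Delta|\le1$, every minimizer of $E(\cdot,c)$ is $u^0+w$ with $w\in[0,1]^W$. For all such $w$,*
$$E(u^0+w,c)-E^0=N|\Delta|^2+\Gamma(w)+\langle g+20a+4bf-4ab,\,w\rangle,\tag{10}$$
*where $\Gamma(w)=G(w)+\sqrt{1+Z^2}-1$.*

*Proof:* Each of the two gray levels outside $W$ occupies at least $N/4$ pixels. If both are within $\frac12$ of $\{c_1,c_2\}$, then $|c_1-5|\le1$ and $|c_2+5|\le1$, so $|\Delta|\le1$. Otherwise $V(c)\ge N/16$, whereas $E^0=O(|W|+\sqrt N)$. This proves the first claim.

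The coefficient of $u_q$ in the data term is
$$-4(5-b)(f_q-a)=-20f_q+20a+4bf_q-4ab.$$
For $|\Delta|\le1$ and $q\notin W$, it has magnitude at least $64$ and favors $u^0_q$. The TV norm is $(2+\sqrt2)$-Lipschitz in each pixel. Hence minimizers equal $u^0$ outside $W$.

The two phases of $u^0$ have $N/2$ pixels each and means $\pm5$, so $E(u^0,c)=E^0+N|\Delta|^2$. Exactly one cell meets both $\Omega_1$ and $W$, and its gradient is $(1,Z)$. Thus
$$\|u^0+w\|_{\rm TV}=\|u^0\|_{\rm TV}+\|w\|_{\rm TV}+\sqrt{1+Z^2}-1-Z.$$
Since $-20\langle f,w\rangle=-\langle p,\nabla w\rangle+Z+\langle g,w\rangle$, we obtain (10). $\square$

**Lemma 3** *For $|\Delta|\le1$ and $w\in[0,1]^W$, we have $\|w\|_\infty^2=O(|W|^2\Gamma(w))$ and*
$$E(u^0+w,c)-E^0\ge0.99N|\Delta|^2+\tfrac12\Gamma(w)-O(\theta^2|W|^2).\tag{11}$$

*Proof:* Let $R=\|w\|_\infty$. Proposition 2(b) and the constraints $X_j/3\le Z$ give $R\le3Z+O(|W|\sqrt{RG})$. Hence $R\le6Z+O(|W|^2G)$. The first claim follows because $R\le1$ and $\Gamma\ge G+Z^2/3$.

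The last term of (10) has magnitude at most
$$\big(O(\theta)+25|W||\Delta|\big)R=O\big(\theta|W|+|W|^2|\Delta|\big)\sqrt\Gamma.$$
By Young's inequality, this is at most $\frac12\Gamma+O(\theta^2|W|^2+|W|^4|\Delta|^2)$. A large $C_2$ gives (11). $\square$

**Lemma 4** *Let $\theta v\in[0,1]^W$, with $\|v\|_\infty=O^*(1)$ and $G(v)=O^*(\theta)$, and let $\nu=O^*(1)$. Read $Z,\xi,x$ from the terminals of $v$. Then (6) holds up to $O^*(\rho)$, we have $x=O^*(1)$, and*
$$\frac{E(u^0+\theta v,c(\tau))-E_*}{\sigma}=\frac{G(v)/\theta+\frac12(Z-1+\nu\cdot\ell_0)^2}{\rho^2\omega}+|\tau|_H^2-2\langle\tau,\hat t\rangle_H+\Lambda(x)+O^*\big(\rho(1+|\tau|)\big).\tag{12}$$

*Proof:* Proposition 2(b) applies with error $O^*(\sqrt\theta)=O^*(\rho^3)$. So (6) holds up to $O^*(\rho)$, and the bounds in $P$ give $x=O^*(1)$. By (7),
$$\ell(v)=Z\ell_0+\rho A\hat t+O^*(\rho^2).\tag{13}$$

Substitute $w=\theta v$ into (10) and divide by $\theta^2$. Since $f-f^0=O(\theta)$, the result is
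$$N|\nu_0+\nu|^2+G(v)/\theta+\tfrac12Z^2+\langle g,v\rangle/\theta+(\nu_0+\nu)\cdot\ell(v)+O^*(\theta).$$
Using (8) and $2N\nu_0=-\ell_0$, we find
$$\frac{E-E_*}{\theta^2}=\frac{G(v)}\theta+\tfrac12(Z-1)^2+N|\nu|^2+\nu\cdot(\ell(v)-\ell_0)+\rho^2\omega\Lambda(x)+O^*(\theta).$$

Insert (13) and complete the square in $Z$. The remaining terms involving $\nu$ are
$$\nu^TQ\nu+\rho\,\nu\cdot A\hat t=\rho^2\omega\big(|\tau|_H^2-2\langle\tau,\hat t\rangle_H\big)$$
and an error $O^*(\rho^2|\nu|)=O^*(\rho^3|\tau|)$. Division by $\rho^2\omega$ gives (12), since $1/\omega=O^*(1)$. $\square$

These lemmas give the main theorem.

**Theorem 1** *Let $\varphi$ be given by a circuit with $s$ nodes and depth $d$. Let $\kappa\ge K^{d+1}$ and $\zeta\in(0,\frac12)$ be rational. In polynomial time one can construct a square image with rational values in $[-6,6]$ and a rational $\sigma>0$, with $\log(1/\sigma)=O(\log(s/\zeta))$, for which the following holds.*

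*There are a number $E_*$, a symmetric $H$ with $\|H-I\|\le\frac14$, and an invertible affine map $c(\tau)$ such that*
$$\left|\min\Big\{\frac{V(c(\tau))-E_*}\sigma,\,1\Big\}-\min\{\Phi(\tau),1\}\right|\le\zeta\tag{14}$$
*whenever $c_1(\tau)\ge c_2(\tau)$, which includes all $|\tau|\le10$. Moreover,*
$$N|c(\tau)-c(\tau')|^2\le4\sigma|\tau-\tau'|_H^2.\tag{15}$$
*The data $E_*$, $H$ and $c(\cdot)$ can be computed to any number of bits in polynomial time.*

*Proof:* We use the image of Section 2.3.

Suppose that $\Phi(\tau)\le1$, and let $t$ attain (9). Then $\tau=O(1)$. Take $Z=1-\nu\cdot\ell_0=1+O^*(\rho)$, and multiply the solution from Proposition 1(a) by $Z$. This determines an exact solution of (6). For small $\rho$, Proposition 2(a) gives $G(v)=0$ for $v=U(X,Z)$. By (12),
$$V(c(\tau))\le E_*+\sigma\big(\Phi(\tau)+O^*(\rho)\big).$$

Conversely, suppose that $c_1\ge c_2$ and $V(c(\tau))\le E_*+\sigma\le E^0$. By Lemmas 2 and 3, a minimizer has the form $u^0+\theta v$ and satisfies the hypotheses of Lemma 4. The left side of (12) is at most $1$. Hence $|\tau|_H^2\le O^*(1+|\tau|)$, so $\tau=O^*(1)$. The square in (12) then gives $Z=1+O^*(\rho)$. By (6), the original system $P$ holds up to $O^*(\rho)$. Proposition 1(b) and (12) yield
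$$V(c(\tau))\ge E_*+\sigma\big(\Phi(\tau)-O^*(\rho)\big).$$

These two implications prove (14) with error $O^*(\rho)$. As $N$ is polynomial in $s\log(1/\rho)$, this error is at most $\zeta/2$ for some $\rho$ with $\log(1/\rho)=O(\log(s/\zeta))$.

The construction uses only arithmetic and square roots, and it remains to round $f$. By the triangle inequality, replacing $f$ by $f'$ changes $\sqrt{E(u,c)}$ by at most $\sqrt N\|f-f'\|_\infty$, uniformly in $u$ and $c$. So rounding to polynomially many bits adds at most $\zeta/2$ to the error.

Finally, (15) follows from $|c-c'|^2=2\theta^2|\nu-\nu'|^2$ and $Q\succeq\frac N2I$. $\square$

The function $\varphi$ is $4^d$-Lipschitz, so $0\le\varphi-\kappa\Phi\le16^d/\kappa$ on the unit square. Therefore
$$\Big|\frac\kappa\sigma\big(V(c(\tau))-E_*\big)-\varphi(\tau)\Big|\le\frac{16^d}\kappa+\kappa\zeta,\qquad\tau\in[0,1]^2.\tag{16}$$
The right side can be made exponentially small at polynomial cost.

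**Corollary 1** *For each $k\ge1$, there is an image of size polynomial in $k$ whose landscape has a local minimizer in each of $4^{k-1}$ disjoint open parallelograms.*

*Proof:* Let $T$ be the Chebyshev polynomial of degree $2^k$, obtained by iterating $2y^2-1$. Put $\varphi=\frac12(T(t_1)^2+T(t_2)^2)$. The lines $|T(t_i)|=1$ divide the square into $4^{k-1}$ rectangles. Each has $\varphi\ge\frac12$ on its boundary and a zero inside. Apply (16) with error at most $\frac18$. $\square$

We remark that the parameters $\alpha$ and $\epsilon$ of [13] change the energy by at most $N(\alpha/8+\sqrt\epsilon)$. Thus (14) persists, with error $2\zeta$, when this quantity is at most $\sigma\zeta$. This does not cover fixed positive $\alpha$ or $\epsilon$ in our normalization.

## 4 Complexity Results

### 4.1 Global Minimization

In this subsection, we determine how the cost of global minimization depends on the accuracy.

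**Theorem 2** *Consider (1) with $\beta=1$ and rational images with values in $[-6,6]$.*

*(a) Computing $\min E$ to within a given rational $\eta>0$ is NP-hard.*

*(b) Under ETH, there is a constant $a_0>0$ such that no algorithm does so in time $\eta^{-a_0}$ times a polynomial in the input length.*

*(c) For every threshold $\mu\in(0,1)$, it is NP-hard to compute the set $\{u>\mu\}$ for some global minimizer $(u,c)$ with $c_1\ge c_2$.*

*Proof:* Take a 3-CNF formula with $k$ variables and $m=O(k^3)$ clauses, each containing distinct variables. Put $y_0=t_1$ and $y_j=T_4(y_{j-1})$, where $T_4$ is the Chebyshev polynomial of degree four. If
$$t_1=\cos\Big(\pi\sum_{j=1}^kb_j4^{-j}\Big),\qquad b_j\in\{0,1\},$$
then $y_j\ge\frac12$ when $b_j=0$, and $y_j\le-\frac12$ when $b_j=1$.

Apply to each $y_j$ a fixed monotone $C^1$ piecewise quadratic step that equals $0$ below $-\frac12$ and $1$ above $\frac12$. Regard the results as independent probabilities that the variables are true. Let $\varphi$ be the expected fraction of violated clauses. This circuit has polynomial size and depth $O(k)$. Its minimum is $0$ if the formula is satisfiable, and at least $1/m$ otherwise.

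Apply Theorem 1 with $\kappa=2^{O(k)}$ and $\zeta=1/(8\kappa m)$. Since $\min\Phi=\min\varphi/\kappa$, the two cases give
$$\min E\le E_*+\sigma\zeta\qquad\text{and}\qquad\min E\ge E_*+7\sigma\zeta,\tag{17}$$
respectively. Accuracy $\eta=\sigma\zeta\ge2^{-O(k)}$ distinguishes them. This proves (a). It also proves (b), because ETH excludes time $2^{\delta k}$ for 3-SAT for some $\delta>0$.

For (c), we modify the image before rounding. Set $f_{q_2}=z\in[0,1]$, and raise the other values on $\Omega_1$ equally to keep their mean at $5$. Let $V_1$ and $V_0$ be the landscapes with $u_{q_2}$ fixed at $1$ and at $0$. Section 3 applies to $V_1$, so $\min V_1$ over $c_1\ge c_2$ obeys (17). The difference $E_*-E^0$ does not depend on $z$.

As in Lemma 2, we need only consider $|\Delta|\le1$ and $u=u^0$ outside $W\cup\{q_2\}$. The energy is then affine in $u_{q_2}$, and
$$V_0=V_1+r(\Delta),\qquad r(\Delta)=4(5-b)(z-a)-2-\sqrt2.$$
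We claim that
$$\min V_0-E^0=\min_{|\Delta|\le1}\big\{N|\Delta|^2+r(\Delta)\big\}.\tag{18}$$

Taking $w=0$ gives "$\le$". For the converse, compare a minimizer $\Delta$ of $V_0$ with $\Delta^\circ=(10,2z)/N$. By (11),
$$N|\Delta-\Delta^\circ|^2\le(0.01N+2)|\Delta|^2+2|\Delta^\circ|^2+O^*(\theta^2).$$
For large $C_2$ and small $\rho$, this gives $|\Delta-\Delta^\circ|\le|\Delta^\circ|/5$. Hence $a\ge7/N$ and $|b|\le5/N$. Every coefficient in the last term of (10) is then positive. So $w=0$ is optimal, and (18) follows.

The right side of (18) is an explicit increasing Lipschitz function of $z$. It is below $-3$ at $z=0$ and above $1$ at $z=1$. By bisection, choose $z$ with
$$|\min V_0-E_*-4\sigma\zeta|\le\sigma\zeta.$$
Round $f$ so that both restricted minima change by at most $\sigma\zeta/2$. Then $\min V_1<\min V_0$ if the formula is satisfiable, and $\min V_1>\min V_0$ otherwise. The energy is still affine in $u_{q_2}$. Thus every global minimizer with $c_1\ge c_2$ has $u_{q_2}=1$ in the first case and $u_{q_2}=0$ in the second. $\square$

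The next observation shows that part (b) is sharp up to the value of $a_0$.

**Proposition 3** *For $0<\eta\le1$, a pair with $E(u,c)\le\min E+\eta$ can be found in time $\eta^{-1}$ times a polynomial in the input length.*

*Proof:* Some global minimizer $(u^*,c^*)$ has $c^*\in[-6,6]^2$. As $c^*$ minimizes the quadratic $E(u^*,\cdot)$, we have $V(c)\le\min E+N|c-c^*|^2$. It therefore suffices to solve the convex problem to accuracy $\eta/2$ at $O(N/\eta)$ grid points. Each solve takes polynomial time [11]. $\square$

### 4.2 Stationary Points

In this subsection, we consider the weaker goal pursued by alternating methods. Trivial stationary pairs always exist, such as constant $u$ with both constants equal to the mean of $f$. We therefore also require that the initial energy not be exceeded, up to the tolerance.

A point $t\in[0,1]^2$ is a *$\gamma$-KKT point* of $F$ if, for each $i$, we have $\partial_iF(t)\le\gamma$ unless $t_i=0$, and $\partial_iF(t)\ge-\gamma$ unless $t_i=1$. We use the following result of Fearnley, Goldberg, Hollender and Savani [9].

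**Theorem 3** *The following problem is hard for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The input consists of rationals $\gamma,L_F>0$ and arithmetic circuits, evaluable in polynomial time, for a function $F$ on $[0,1]^2$ and its gradient. Both are promised to be $L_F$-Lipschitz. The task is to find a $\gamma$-KKT point of $F$.*

The circuits in Theorem 3 may contain comparisons, so we pass through a spline. Let $\mathcal B$ be the centered quadratic B-spline. It is even and vanishes outside $(-\frac32,\frac32)$.

**Lemma 5** *Let $h=2^{-k}$ with $k\ge1$. Let binary fractions $a_{ij}\in[0,1)$, for $-1\le i,j\le2^k+1$, be computed from $(i,j)$ by a Boolean circuit. Then a circuit in the sense of Section 2.1 for*
$$\varphi(t)=\sum_{i,j}a_{ij}\,\mathcal B(t_1/h-i)\,\mathcal B(t_2/h-j)$$
*can be constructed in polynomial time.*

*Proof:* Split the indices into classes $i=4n+r$, with $r\in\{-1,0,1,2\}$. Fix a class and put $y=(t_1/h-r+2)/2^{k+2}\in[0,1)$. Let $\Theta(y)=1-|2y-1|$. The only B-spline of this class that can be nonzero has $n=\lfloor2^ky\rfloor$, and its value is $\mathcal B(4\Theta^k(y)-2)$.

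Let $\delta=2^{-k-4}$. On the zone $|y-\frac12|<\delta$, replace $\Theta$ by $1-\delta-(y-\frac12)^2/\delta$. The new map is $C^1$ and piecewise quadratic.

Suppose that one of $y,\Theta(y),\dots,\Theta^{k-1}(y)$ lies in the zone, and take the first. For both maps, the next iterate lies in $[1-2\delta,1]$, and the later ones up to the $k$th lie in $[0,\frac1{16}]$. Both maps then give the B-spline value $0$.

Otherwise the two orbits agree. A $C^1$ piecewise quadratic step across the zone, applied to these $k$ iterates, gives exactly the Gray code of $n$.

Treat $t_2$ in the same way. Convert the codes to indices and evaluate $a_{ij}$, replacing AND by a product and NOT by $1-y$. The result always lies in $[0,1]$, and it is correct whenever both B-spline values are nonzero. Multiply by these values and sum over the sixteen pairs of classes. $\square$

**Theorem 4** *The following problem is CLS-hard. Given a rational image with values in $[-6,6]$, rational constants $c^0$ and a rational $\eta>0$, find an $\eta$-stationary pair for (1), with $\beta=1$, such that $E(u,c)\le V(c^0)+\eta$.*

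*Proof:* Take an instance of Theorem 3. After rescaling and adding a constant, assume $\frac14\le F\le\frac34$, $L_F\le1$ and $\gamma\le1$.

In Lemma 5, let $a_{ij}$ approximate $F\big(\frac{i+1}{2^k+2},\frac{j+1}{2^k+2}\big)$ to within $h^2$. Each partial derivative of $\varphi$ is a convex combination of nearby difference quotients of the $a_{ij}$. Thus $\nabla\varphi=\nabla F+O(h)$. Choose $k=O(\log(2/\gamma))$ so that this error is at most $\gamma/4$.

The gradient of $\varphi$ is $O(h^{-2})$-Lipschitz. Choose $\kappa\ge K^{d+1}$, of polynomial length, so that $\frac12|t|_H^2+\varphi(t)/\kappa$ is convex for every admissible $H$. Apply Theorem 1 with $\zeta=(\gamma/(C\kappa))^2$, where $C$ is a large absolute constant. Put $\eta=\sigma\zeta$. Let $c^0$ be a rational approximation of $c(0)$ with $V(c^0)\le V(c(0))+\eta$.

Let $(u,c)$ be a solution. By symmetry, assume $c_1\ge c_2$ and write $c=c(\tau)$. Since $\Phi(0)\le1/\kappa$, the energy condition and (14) give $\Phi(\tau)\le1/\kappa+4\zeta\le\frac12$. Let $t^*$ attain (9), and put
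$$r=|\tau-t^*|_H\le1,\qquad v=(\tau-t^*)/9.$$
We bound $\Phi(\tau+v)$ from both sides.

The quadratic $E(u,\cdot)$ has Hessian at most $2NI$, and $c$ minimizes it to within $\eta$. Its gradient at $c$ therefore has norm at most $2\sqrt{N\eta}$. Since also $E(u,c)\le V(c)+\eta$, we have for every $c'$
$$V(c')\le E(u,c')\le V(c)+2\eta+2N|c'-c|^2.$$
By (14) and (15),
$$\Phi(\tau+v)\le\Phi(\tau)+4\zeta+8|v|_H^2.\tag{19}$$
The truncation in (14) has no effect here, because the right side is below $1$.

By the choice of $\kappa$, the objective in (9) is at least $\Phi(\tau)+\frac12|t-t^*|_H^2$ on the square. Hence
$$\Phi(\tau+v)\ge\Phi(\tau)+\min_t\big\{\tfrac12|t-t^*|_H^2+2\langle\tau-t,v\rangle_H+|v|_H^2\big\}\ge\Phi(\tau)+2\langle\tau-t^*,v\rangle_H-|v|_H^2.$$
Comparison with (19) gives $r^2/9\le4\zeta$, that is, $r\le6\sqrt\zeta$.

The optimality conditions for (9) now show that $t^*$ is an $O(\kappa\sqrt\zeta)$-KKT point of $\varphi$. For large $C$, it is a $\gamma/2$-KKT point of $F$.

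From $c$, compute a rational approximation of $\tau$ that is within $\gamma/20$ of $t^*$ in each coordinate. Replace each coordinate within $\gamma/20$ of $0$ or $1$ by that endpoint. The resulting point lies in the square and on every side that contains $t^*$. It differs from $t^*$ by at most $\gamma/10$ in each coordinate. It is therefore a $\gamma$-KKT point of $F$. $\square$

## 5 Conclusion

In this paper, we showed that the two unknown constants in the relaxed two-phase model suffice to encode any bounded circuit of affine maps and squared positive parts. For fixed constants, high accuracy costs a polynomial in the input length and $\log(1/\eta)$. With unknown constants, such a guarantee for global minimization would imply P = NP. The same guarantee for descent to a stationary pair would solve every problem in CLS in polynomial time. Both conclusions hold whichever method is used for the convex subproblem.

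The results are consistent with the local convergence theorem and the experiments of [13], since our images are finely tuned and their energy gaps are exponentially small. By Proposition 3, inverse polynomial accuracy is always attainable in polynomial time. We leave open the best exponent of $1/\eta$, and the complexity for fixed $\alpha>0$ or $\epsilon>0$ with fixed $\beta$ and bounded intensities.
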